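# Reward-Rate Maximization in Sequential Identification with Hidden Markov Dependence Between Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dayanik and Yu showed that, for independent identification experiments with a geometric deadline, the maximum reward rate is the unique sampling cost at which a Bayes-risk problem breaks even. We remove the independence assumption. The experiments may be driven by any stationary, irreducible, finite-state hidden Markov chain. We assume that the model is known, that deadlines have finite variance, and that neither the chain nor the feedback depends on the subject's actions. No aperiodicity, positivity, identifiability, or filter-stability condition is imposed, and rewards need not be observed. The maximum reward rate $V$ is attained and is the unique break-even cost of the limiting Bayes risk per experiment. Problems with $n$ experiments give explicit lower and upper bounds on $V$ that differ by $O(n^{-1}\log n)$ and coincide when the experiments are independent. One strategy earns an expected reward of at least $Vt-O(\log t)$ by every time $t$, and none earns more than $Vt+O(\log t)$. The width of the bounds and the logarithmic shortfall are of the best possible order. With an independent geometric deadline and no feedback, the problem reduces to a single experiment with a bounded correction to its terminal cost, for all densities and rewards, if and only if the chain is aperiodic.

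**Key words.** reward-rate maximization, Bayes-risk minimization, sequential multihypothesis testing, hidden Markov model, stochastic deadline

**AMS subject classifications.** 62L15, 62C10, 60G40, 90C40, 93E11

## 1. Introduction

A subject who faces one identification task after another pays for a slow answer with the tasks she no longer has time to attempt. If the tasks are related, a slow answer also brings a second benefit, because the evidence helps with later tasks. The balance between speed and accuracy then cannot be struck for each task in isolation.

Dayanik and Yu [7] treated independent experiments. In each one, the subject samples from one of $m$ densities, stops at a time $\tau$, and names a density. Her choice takes $T_0$ time units to register and is rewarded if it is correct and registers before a geometric deadline $\Theta$. They proved that the maximum reward rate is attained, that it is the unique unit sampling cost at which the minimum Bayes risk equals the expected reward of a correct answer, and that it can be found by bisection. The underlying principle goes back to Dinkelbach [8], and Ferguson [9, Chapter 6] develops it for general stopping problems repeated independently. Other deadline laws, for a single experiment, are studied in [10, 4].

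For dependent experiments, the closest work we know is that of Nguyen, Josić, and Kilpatrick [13]. They consider a symmetric two-state chain of hypotheses, Brownian evidence, and no deadline. They compute the reward rate of threshold rules and optimize the thresholds numerically over finite sequences of experiments.

Our problem is also a partially observed control problem with an average criterion. Finite problems of this kind have a limiting value [15], but in general no algorithm can approximate it [12]. Positive results use extra structure. Reachability or accessibility conditions give a bounded solution of the optimality equation [14, 6], and Doeblin or state-revelation conditions give approximation algorithms [5, 1]. We assume none of these conditions. Our class contains problems whose optimality equation has no bounded solution, and problems in which knowledge of the initial state keeps its value forever.

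We let the law of experiment $k$ depend on a hidden context $Z_k$. The contexts form an irreducible finite Markov chain started from its stationary distribution $\pi$. Deadlines may have any law with finite variance and may depend on the context and the samples. Feedback is allowed if it does not depend on the subject's actions. Thus there may be no feedback, a noisy cue, or an announcement of the true hypothesis; feedback that varies with the response is not covered. With $R_k$ and $T_k$ denoting the reward and duration of experiment $k$, the maximum reward rate is

$$
V:=\sup_{\text{strategies}}\ \limsup_{n\to\infty}\frac{\mathbb E_\pi\sum_{k\le n}R_k}{\mathbb E_\pi\sum_{k\le n}T_k}. \tag{1}
$$

Let $r^*(z)$ be the reward of the best choice in context $z$, and let $W(c)$ be the limiting minimum Bayes risk per experiment at unit sampling cost $c$. Our main result, Theorem 4, shows that $V$ is attained and that

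$$
W(c)=\sum_z\pi_zr^*(z)\quad\text{if and only if}\quad c=V. \tag{2}
$$

This identity comes from a superadditivity argument. The substance of the theorem is that the limit can be controlled. Let $V_n(x)$ be the best reward rate over $n$ experiments when the first context has distribution $x$. We construct by linear algebra a polytope $K$ of beliefs such that

$$
V_n(\pi)\ \le\ V\ \le\ \max_{x\text{ a vertex of }K}V_n(x)\ \le\ V_n(\pi)+C\,\frac{\log(n+1)}{n}. \tag{3}
$$

For independent experiments $K=\{\pi\}$, and (2) and (3) with $n=1$ give the equivalence of [7]. We also find one strategy $\sigma^*$ whose expected reward $U_{\sigma^*}(t)$ by time $t$ satisfies, for all $t$,

$$
Vt-C\log(t+2)\ \le\ U_{\sigma^*}(t)\ \le\ \sup_\sigma U_\sigma(t)\ \le\ Vt+C\log(t+2). \tag{4}
$$

These bounds rest on a special feature of stopping problems. A subject who waits for the deadline sees everything that any other rule would have shown her. She may never learn the context, but she learns exponentially fast whatever can be learned about it. As a result, any belief she could have acquired is worth only $O(\log n)$ over $n$ experiments.

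Section 2 proves this estimate for the Bayes risk. Section 3 deduces (2)–(4), determines when a single experiment suffices, and gives a procedure for computing $V$. Section 4 shows that the logarithm cannot be removed from (3) or from the first inequality in (4).

## 2. Dependent experiments: Bayes-risk minimization

We fix a unit sampling cost $c\ge0$ and establish three facts:

- the value of $n$ experiments is a convex function of the belief, and its expectation changes little when a few experiments are observed in full (section 2.1);
- all beliefs the subject can reach lie in a polytope on which the initial belief is forgotten exponentially fast (section 2.2);
- on this polytope, the value is linear in $n$ up to $O(\log n)$ (section 2.3).

### 2.1. The Bayes risk of a sequence of experiments

Let $Z_1,Z_2,\dots$ be a Markov chain on $\{1,\dots,d\}$ with irreducible transition matrix $Q$ and stationary distribution $\pi$. Put $\pi_*=\min_z\pi_z>0$. The *record* of experiment $k$ is

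$$
Y_k=(\Theta_k;\ X_{k,1},\dots,X_{k,\Theta_k-1};\ F_k).
$$

It consists of a deadline $\Theta_k\in\{1,2,\dots\}$, the samples available before the deadline, and a feedback signal. Samples and signals take values in standard Borel spaces. Given the chain, the records are independent, and $Y_k$ has law $P_{Z_k}$. The subject knows $Q$ and $P_1,\dots,P_d$. Our only assumption on these laws is

$$
\theta:=\max_z\Big(\int\Theta^2\,dP_z\Big)^{1/2}<\infty .
$$

At time $j$ of an experiment, a subject who is still sampling has seen $X_1,\dots,X_{j\wedge(\Theta-1)}$ and knows whether, and if so when, the deadline has arrived. A *decision rule* consists of a stopping time $\tau\le\infty$ of this filtration and a choice $\mu\in\{1,\dots,m\}$ measurable at $\tau$. Its duration and reward are

$$
T=(\tau+T_0)\wedge\Theta,\qquad R=r(Z,\mu)\,1_{\{\tau+T_0<\Theta\}},
$$

where $T_0\ge1$ is an integer and $0\le r(z,i)\le\bar r$. We write $r^*(z)=\max_i r(z,i)$.

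When the experiment ends, the subject retains her own actions, the samples seen up to $\tau$, the duration, whether her choice registered, and the signal $F$. She is not separately told $R$. All of this is determined by the rule and the record. The rule $\tau=\infty$, which we call *waiting*, discloses the whole record.

A *strategy* chooses each rule measurably from the information retained so far and an independent random seed. Let $\mathcal H_k$ be the $\sigma$-field of this information after $k$ experiments.

The model of [7] is the case in which $d=m$, every row of $Q$ is the prior, $r(z,i)=r_z1_{\{i=z\}}$, the samples are i.i.d. with density $f_z$, the deadline is independent and geometric, and $F$ is constant. As in the posterior recursion of [7], no sample is delivered at time $\Theta$ itself.

Vectors are rows, $|\cdot|$ is the $\ell^1$ norm, $e_z$ is a unit vector, and $\mathcal S$ is the simplex of probability vectors. Under $\mathbb P_x$, the context $Z_1$ has law $x\in\mathcal S$. Define

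$$
G_n=\sum_{k\le n}(R_k-cT_k),\qquad u_n(x)=u_n(x;c)=\sup_{\text{strategies}}\mathbb E_xG_n .
$$

The loss from a wrong or late answer is $r^*(Z_k)-R_k$. The minimum Bayes risk of $n$ experiments is therefore

$$
W_n(x;c):=\inf_{\text{strategies}}\mathbb E_x\sum_{k\le n}\big(cT_k+r^*(Z_k)-R_k\big)=\mathbb E_x\sum_{k\le n}r^*(Z_k)-u_n(x;c). \tag{5}
$$

Put $B=\bar r+c\theta$. Given all earlier contexts and records, $R_k+cT_k$ has conditional second moment at most $B^2$.

We compare the subject's belief with that of an observer who sees whole records:

$$
\Pi_\ell=\mathbb P_x\{Z_{\ell+1}\in\cdot\mid\mathcal H_\ell\},\qquad \xi^x_\ell=\mathbb P_x\{Z_{\ell+1}\in\cdot\mid Y_1,\dots,Y_\ell\}.
$$

**Proposition 1.** *The function $u_n$ is convex and $nB$-Lipschitz on $\mathcal S$, and $|u_{n+\ell}-u_n|\le B\ell$. For every strategy and every $(\mathcal H_k)$-stopping time $N\le n$,*

$$
\mathbb E_xG_n\ \le\ \mathbb E_x\big[G_N+u_{n-N}(\Pi_N)\big]\ \le\ u_n(x). \tag{6}
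$$

*Moreover, for all $n,\ell\ge0$,*

$$
\big|u_n(x)-\mathbb E_xu_n(\xi^x_\ell)\big|\le 2B\ell . \tag{7}
$$

*Proof.* For a fixed strategy, $\mathbb E_xG_n$ is linear in $x$, with coefficients bounded by $nB$. Each further experiment changes it by at most $B$. This proves the first sentence.

Given $\mathcal H_N$, the remaining contexts and records form a copy of the model with initial law $\Pi_N$. This gives the first inequality in (6). For the second, switch at $N$ to a strategy that is $\varepsilon$-optimal for $u_{n-N}(\Pi_N)$, and let $\varepsilon\downarrow0$. By the Lipschitz bound and compactness, finitely many strategies suffice for each $\varepsilon$, so the switch can be made measurably.

In particular, $u_{n+\ell}(x)=\sup\mathbb E_x[G_\ell+u_n(\Pi_\ell)]$. Since $\mathcal H_\ell$ is determined by the seed and $Y_1,\dots,Y_\ell$, we have $\Pi_\ell=\mathbb E_x[\xi^x_\ell\mid\mathcal H_\ell]$. Jensen's inequality gives $\mathbb E_xu_n(\Pi_\ell)\le\mathbb E_xu_n(\xi_\ell^x)$, with equality if the subject waits in all $\ell$ experiments. Hence $|u_{n+\ell}(x)-\mathbb E_xu_n(\xi^x_\ell)|\le B\ell$, and (7) follows. ∎

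### 2.2. Exponential forgetting on a polytope of beliefs

For a measurable set $E$ of records, let

$$
A(E)=\operatorname{diag}\big(P_1(E),\dots,P_d(E)\big)\,Q .
$$

Let $L$ be the smallest subspace of $\mathbb R^d$ that contains $\pi$ and is invariant under every $A(E)$. It is spanned by the vectors $\pi A(E_1)\cdots A(E_k)$, $k\ge0$. Our polytope is

$$
K:=L\cap\mathcal S .
$$

Let $\lambda=d^{-1}\sum_zP_z$ and $g_z=dP_z/d\lambda$. For a record $y$, put $A_y=\operatorname{diag}(g_1(y),\dots,g_d(y))Q$. For $w=(y_1,\dots,y_\ell)$, put $A_w=A_{y_1}\cdots A_{y_\ell}$. Integrals over such strings are taken against the product probability measure $\lambda^\ell$. Under $\mathbb P_x$, the first $\ell$ records have density $|xA_w|$, and $\xi_\ell^x=xA_w/|xA_w|$.

If $x\in L$, the component of $xA_w$ orthogonal to $L$ integrates to zero over every measurable rectangle. Thus $xA_w\in L$ for almost every $w$. Consequently, *if $x\in K$, then $\xi^x_\ell$ and its conditional expectation $\Pi_\ell$ lie in $K$ almost surely.* Note also that $\mathbb P_x\le\mathbb P_\pi/\pi_*$, so $\xi_\ell^\pi$ is defined and lies in $K$ under every $\mathbb P_x$.

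Filters started at arbitrary points of $\mathcal S$ need not merge, as Kaijser's example shows [11]. Exponential bounds are known under additional conditions; see [2, 16]. We need a bound on $K$ without such conditions.

The use of exterior products in filtering is due to Atar and Zeitouni [2]. We also borrow from Benoist, Fraas, Pautrat, and Pellegrini [3] the observation that an averaged norm of exterior products is submultiplicative, so that its convergence to zero is automatically exponential. We apply it on the subspace where convergence holds.

**Proposition 2.** *There are $C_0<\infty$ and $\rho\in(0,1)$, depending only on $Q$ and $P_1,\dots,P_d$, such that*

$$
\mathbb E_x\big|\xi^x_\ell-\xi^\pi_\ell\big|\le C_0\rho^\ell\qquad\text{for all }x\in K,\ \ell\ge0. \tag{8}
$$

*Proof.* For an antisymmetric $d\times d$ matrix $b$, put $\|b\|=\sum_{i,j}|b_{ij}|$. Write $x\wedge x'=x^\top x'-x'^\top x$, so that $A^\top(x\wedge x')A=xA\wedge x'A$ and $\|x\wedge x'\|\le2|x||x'|$. For nonzero nonnegative vectors with normalizations $\hat x,\hat x'$,

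$$
|x||x'|\,|\hat x-\hat x'|\ \le\ \|x\wedge x'\|\ \le\ 2|x||x'|\,|\hat x-\hat x'| . \tag{9}
$$

It suffices to check this for probability vectors. The left inequality follows by summing the entries of each row. The right one follows from $x_ix'_j-x_jx'_i=(x_i-x'_i)x'_j-(x_j-x'_j)x'_i$.

Define

$$
\varphi_\ell(b)=\int\|A_w^\top bA_w\|^{1/2}\,\lambda^\ell(dw).
$$

This function is subadditive, satisfies $\varphi_\ell(sb)=|s|^{1/2}\varphi_\ell(b)$, and obeys

$$
\varphi_{\ell+k}(b)=\int\varphi_k(A_w^\top bA_w)\,\lambda^\ell(dw). \tag{10}
$$

(a) *A subspace on which $\varphi_\ell$ tends to zero.* By the Cauchy–Schwarz inequality,

$$
\varphi_\ell(e_i\wedge e_j)\le\int\big(2|e_iA_w||e_jA_w|\big)^{1/2}\lambda^\ell(dw)\le\sqrt2 .
$$

Expanding $b=\sum_{i<j}b_{ij}\,e_i\wedge e_j$ gives $\varphi_\ell(b)\le d\|b\|^{1/2}$. By (10), $\varphi_{\ell+k}(b)\le d\,\varphi_\ell(b)$. Therefore

$$
\mathcal N:=\{b:\liminf_\ell\varphi_\ell(b)=0\}=\{b:\lim_\ell\varphi_\ell(b)=0\},
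$$

and the second description shows that $\mathcal N$ is a linear subspace.

(b) *The decay on $\mathcal N$ is exponential.* Let $b\in\mathcal N$. Letting $k\to\infty$ in (10) and using Fatou's lemma shows that $A_w^\top bA_w\in\mathcal N$ for almost every $w$. Put

$$
s_\ell=\sup\{\varphi_\ell(b):b\in\mathcal N,\ \|b\|\le1\}\le d .
$$

Then (10) gives $s_{\ell+k}\le s_\ell s_k$. Expansion in a finite basis of $\mathcal N$ gives $s_\ell\to0$. Hence $s_\ell$ decays geometrically.

(c) *If $x\in L$, then $x\wedge\pi\in\mathcal N$.* Extend the stationary sequence $(Z_k,Y_k)$ to all integers $k$, and set

$$
\eta_\ell=\mathbb P\{Z_1\in\cdot\mid Y_{1-\ell},\dots,Y_0\}.
$$

This is a bounded martingale. For fixed $k$, therefore, $\varepsilon_\ell:=\mathbb E|\eta_{\ell+k}-\eta_\ell|\to0$.

Let $w$ denote the $\ell$ most recent records and $v$ the $k$ records before them. Their joint density is $|\pi A_vA_w|$. The vectors $\eta_{\ell+k}$ and $\eta_\ell$ are the normalizations of $\pi A_vA_w$ and $\pi A_w$. By (9) and Cauchy–Schwarz,

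$$
\begin{aligned}
\int\varphi_\ell(\pi A_v\wedge\pi)\,\lambda^k(dv)
&\le\iint\big(2|\pi A_w|\big)^{1/2}\big(|\pi A_vA_w|\,|\eta_{\ell+k}-\eta_\ell|\big)^{1/2}\lambda^k(dv)\lambda^\ell(dw)\\
&\le(2\varepsilon_\ell)^{1/2},
\end{aligned}
$$

where the integrand is zero if either vector vanishes. Fatou's lemma gives $\pi A_v\wedge\pi\in\mathcal N$ for almost every $v$. Integrating over $E_1\times\dots\times E_k$ and taking linear combinations proves the claim.

(d) *Conclusion.* Let $x\in K$ and $\Delta=|\xi^x_\ell-\xi^\pi_\ell|\le2$. Since $|xA_w|\le|\pi A_w|/\pi_*$, (9) gives

$$
|xA_w|\,\Delta\le\Big(\frac2{\pi_*}|xA_w||\pi A_w|\,\Delta\Big)^{1/2}\le\Big(\frac2{\pi_*}\|xA_w\wedge\pi A_w\|\Big)^{1/2}.
$$

Integrate, and use (c) and $\|x\wedge\pi\|\le2$. We obtain $\mathbb E_x\Delta\le2s_\ell/\sqrt{\pi_*}$, and (b) proves (8). ∎

### 2.3. Convergence of the Bayes risk

Two beliefs in $K$ may call for very different strategies, and Proposition 2 says nothing about the filter under either strategy. Inequality (7) lets us avoid comparing the strategies at all.

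**Proposition 3.** *There is $C_1$, depending only on $Q$ and $P_1,\dots,P_d$, with the following property. For every $c\ge0$ there is a number $\gamma(c)$ such that, for all $n\ge0$,*

$$
u_n(\pi)\le n\gamma(c)\le\max_Ku_n,\qquad\max_{x\in K}|u_n(x)-n\gamma(c)|\le C_1B\log(n+1). \tag{11}
$$

*In particular, $W(c):=\lim_nW_n(\pi;c)/n$ exists and equals $\sum_z\pi_zr^*(z)-\gamma(c)$.*

*Proof.* Let $q$ be the period of $Q$. After enlarging $C_0$ and $\rho<1$ if necessary, the Perron–Frobenius theorem gives

$$
\Big|\frac1q\sum_{j=\ell}^{\ell+q-1}xQ^j-\pi\Big|\le C_0\rho^\ell,\qquad x\in\mathcal S. \tag{12}
$$

For $n\ge1$, set $\ell=\ell_n:=\lceil\log n/\log(1/\rho)\rceil$, so that $n\rho^\ell\le1$. Let $a_n=\max_Ku_n$ and $b_n=\min_Ku_n$.

(a) *No belief is much worse than $\pi$.* By (7) and Jensen's inequality, $u_n(x)\ge u_n(xQ^j)-2Bj$. Average over $\ell\le j<\ell+q$. Convexity, the Lipschitz bound, and (12) give

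$$
u_n(\pi)-b_n\le2B(\ell+q)+BC_0 . \tag{13}
$$

(b) *No belief in $K$ is much better.* Let $x\in K$. By (7), the Lipschitz bound, and (8),

$$
u_n(x)-b_n\le2B\ell+BC_0+\mathbb E_x\big[u_n(\xi^\pi_\ell)-b_n\big].
$$

The variable in brackets is nonnegative, because $\xi_\ell^\pi\in K$. Using $\mathbb P_x\le\mathbb P_\pi/\pi_*$ and then (7) at $\pi$, we get

$$
\mathbb E_x\big[u_n(\xi^\pi_\ell)-b_n\big]\le\frac1{\pi_*}\mathbb E_\pi\big[u_n(\xi^\pi_\ell)-b_n\big]\le\frac{u_n(\pi)-b_n+2B\ell}{\pi_*}.
$$

Together with (13), this gives $a_n-b_n\le C_1B\log(n+1)$.

(c) *Passage to the limit.* Recall that $u_{n+k}(x)=\sup\mathbb E_x[G_k+u_n(\Pi_k)]$, and that $\Pi_k\in K$ when $x\in K$. Thus $(a_n)$ is subadditive and $(b_n)$ is superadditive. Since $\mathbb E_\pi\Pi_k=\pi$, Jensen's inequality shows that $(u_n(\pi))$ is also superadditive. By Fekete's lemma and (b), the three sequences divided by $n$ have a common limit $\gamma(c)$, and

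$$
b_n\le u_n(\pi)\le n\gamma(c)\le a_n .
$$

This proves (11). The last assertion follows from (5). ∎

## 3. Dependent experiments: Reward-rate maximization

We now let $c$ vary and show the following:

- $V$ is the break-even cost, and it governs finite sequences of experiments up to a logarithmic error (section 3.1);
- when that error is bounded, one experiment with a corrected terminal cost suffices (section 3.2);
- $V$ can be computed with a certificate of accuracy (section 3.3).

### 3.1. The break-even cost and its approximation

For $n\ge1$, define

$$
V_n(x)=\sup_{\text{strategies}}\frac{\mathbb E_x\sum_{k\le n}R_k}{\mathbb E_x\sum_{k\le n}T_k},\qquad\overline V_n=\max_{x\text{ a vertex of }K}V_n(x).
$$

For an integer $t\ge0$, let $U_\sigma(t)$ be the expected total reward, under $\mathbb P_\pi$ and strategy $\sigma$, of the experiments completed by time $t$.

**Theorem 4.** *In the model of section 2.1, the following statements hold with a constant $C$ that depends only on the model.*

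(i) *The function $W$ is continuous and strictly increasing, and $V$ is the unique $c\ge0$ with $W(c)=\sum_z\pi_zr^*(z)$. There is a strategy under which the ratio in (1) converges to $V$ and $\sum_{k\le n}R_k/\sum_{k\le n}T_k\to V$ almost surely.*

(ii) *For every $n\ge1$,*

$$
V_n(\pi)\le V\le\overline V_n\le V_n(\pi)+C\,\frac{\log(n+1)}n .
$$

(iii) *Every strategy satisfies $U_\sigma(t)\le Vt+C\log(t+2)$ for all $t$. There is one strategy $\sigma^*$ with $U_{\sigma^*}(t)\ge Vt-C\log(t+2)$ for all $t$.*

*Proof.* Every strategy has $n\le\mathbb E_x\sum_{k\le n}T_k\le n\theta$. It follows that $u_n(x;V_n(x))=0$ and that, for $c<c'$,

$$
n(c'-c)\le u_n(x;c)-u_n(x;c')\le n\theta(c'-c). \tag{14}
$$

Thus $\gamma$ is continuous and strictly decreasing. Since $\gamma(0)\ge0\ge\gamma(\bar r)$, it has a unique zero $c^*$. For the rest of the proof take $c=c^*$. Proposition 3 then reads

$$
u_n(\pi)\le0\le\max_Ku_n,\qquad\max_K|u_n|\le\omega_n:=C_1B\log(n+1). \tag{15}
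$$

(i) The inequality $u_n(\pi)\le0$ gives $V\le c^*$. It remains to attain $c^*$.

Divide the experiments into blocks. In block $j$, first answer arbitrarily for a number of experiments drawn independently and uniformly from $\{\ell_j,\dots,\ell_j+q-1\}$. Then forget the past and follow, for $j$ experiments, a strategy within $1$ of $u_j(\pi)$.

Condition on everything in the earlier blocks, including their contexts. By (12), the first of these $j$ experiments has a context whose conditional law is within $C_0/j$ of $\pi$. By (15), the net gain $H_j$ of the block therefore has conditional mean $O(\log(j+1))$. The sum $\bar H_j$ of $R_k+cT_k$ over the block satisfies $|H_j|\le\bar H_j$ and $\mathbb E\bar H_j^2=O(j^2)$.

Since $\sum_j\mathbb E\bar H_j^2/j^4<\infty$, the martingale strong law gives $\sum_{i\le j}H_i=o(j^2)$ almost surely. The Borel–Cantelli lemma gives $\bar H_j=o(j^2)$ almost surely. At least $j(j-1)/2$ experiments precede block $j$, so $G_n/n\to0$ almost surely. The convergence also holds in mean, because $G_n/n$ is bounded in $L^2$. As $\sum_{k\le n}T_k\ge n$, both ratios converge to $c^*$. Hence $V=c^*$.

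(ii) By (14), $V_n(x)-V$ has the sign of $u_n(x;V)$ and has absolute value at most $|u_n(x;V)|/n$. The convex function $u_n$ attains its maximum over $K$ at a vertex. Now apply (15).

(iii) Let $N=N(t)$ be the first $k$ with $T_1+\dots+T_k>t$. This is an $(\mathcal H_k)$-stopping time, and $N\le t+1$.

At most one experiment begins at each integer time $s\le t$. Given that one does, its expected excess over $t$ is at most $\sum_z\int(\Theta-(t-s))^+dP_z$. Since $\sum_{j\ge0}(\Theta-j)^+\le\Theta^2$, we obtain

$$
0\le\mathbb E_\pi\sum_{k\le N}T_k-t\le d\theta^2 .
$$

Also $U_\sigma(t)=\mathbb E_\pi\sum_{k<N}R_k$. Therefore

$$
\big|U_\sigma(t)-Vt-\mathbb E_\pi G_{N(t)}\big|\le\bar r+Vd\theta^2 . \tag{16}
$$

By (6) and (15), $\mathbb E_\pi G_N\le2\omega_{t+1}$. This proves the upper bound.

For the lower bound, suppose that $x\in K$ and that a strategy comes within $1$ of $u_n(x)$. The first inequality in (6), together with (15), gives

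$$
\mathbb E_xG_{N'}\ge-1-2\omega_n\quad\text{for every stopping time }N'\le n. \tag{17}
$$

We use repeated squaring of the horizon, a device familiar from bandit algorithms. Let $n_j=2^{2^j}$ for $j\ge0$, and let $k_0=0$ and $k_{j+1}=k_j+n_j$. After $k_j$ experiments, $\sigma^*$ follows for $n_j$ experiments a strategy within $1$ of $u_{n_j}(\Pi_{k_j})$. Write

$$
G_N=\sum_j1_{\{N>k_j\}}\big(G_{N\wedge k_{j+1}}-G_{k_j}\big).
$$

Conditioning on $\mathcal H_{k_j}$ and applying (17) shows that term $j$ has expectation at least $-1-2\omega_{n_j}$. Only indices with $k_j\le t$ contribute. If $J\ge1$ is the largest such index, then $n_J=n_{J-1}^2\le t^2$. Hence

$$
\sum_{j\le J}(1+2\omega_{n_j})=O(2^J)=O(\log(t+2)),
$$

and this bound is trivial when $J=0$. Now (16) completes the proof. ∎

*Remark 5.* If the experiments are independent, every row of $Q$ equals $\pi$, and so $K=\{\pi\}$. Then (11) gives $W(c)=W_1(\pi;c)$, and Theorem 4(ii) gives $V=V_1(\pi)$. This recovers the equivalence in [7, Propositions 8 and 9].

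### 3.2. Reduction to a single experiment

To obtain a problem about one experiment, we credit the subject with a value $h(\Pi_1)$ for the belief she carries away. The break-even equation becomes

$$
\inf_{(\tau,\mu)}\mathbb E_x\big[cT+r^*(Z_1)-R+h(x)-h(\Pi_1)\big]=\sum_zx_zr^*(z),\qquad x\in K. \tag{18}
$$

Equivalently, $\mathcal T_ch=h$ on $K$, where

$$
(\mathcal T_ch)(x)=\sup_{(\tau,\mu)}\mathbb E_x\big[R-cT+h(\Pi_1)\big].
$$

The next proposition uses standard methods of average-reward dynamic programming. The convexity argument in part (ii) is in the spirit of Platzman [14].

**Proposition 6.**

(i) *Equation (18) has a bounded Borel solution if and only if $c=V$ and $\sup_n\max_K|u_n(\cdot;V)|<\infty$. In that case $h$ can be chosen convex, and the infimum is attained. Always using a minimizing rule at the current belief gives $U_\sigma(t)=Vt+O(1)$, and no strategy exceeds $Vt+O(1)$.*

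(ii) *The boundedness condition holds if $K=\{\pi\}$. It also holds if $Q$ is aperiodic and $\delta:=\int\min_zg_z\,d\lambda>0$.*

*Proof.* (i) The operator $\mathcal T_c$ is monotone and commutes with the addition of constants, and $u_{n+1}=\mathcal T_cu_n$. If $h$ is a bounded fixed point, then $|u_n-h|\le\sup|h|$ on $K$ for all $n$. Hence $u_n$ is bounded, $\gamma(c)=0$, and $c=V$.

For the converse, we need two more properties of $\mathcal T=\mathcal T_V$. First, it preserves convexity. Indeed, for a fixed rule, Bayes' formula expresses $\mathbb E_xh(\Pi_1)$ as an integral of the perspective of $h$, evaluated at linear functions of $x$. A bounded convex function on $K$ is Borel, since it is continuous on the relative interior of each face.

Second, $\mathcal T$ is continuous under bounded pointwise convergence. To see this, let $\Pi^{(j)}$ be the final belief under the rule $\tau\equiv j$. We may assume that $\tau\le\Theta$, and then $\Pi_1=\Pi^{(j)}$ on $\{\tau=j\}$. Thus

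$$
|\mathcal Th-\mathcal Th'|(x)\le\mathbb E_x\sum_{j=0}^{\Theta}|h-h'|(\Pi^{(j)}),
$$

and dominated convergence applies.

Suppose now that the $u_n$ are uniformly bounded on $K$. The convex functions $v_n=\sup_{k\ge n}u_k$ decrease to a bounded convex function $h_0$. From $v_{n+1}\le\mathcal Tv_n$ we get $h_0\le\mathcal Th_0$. The sequence $\mathcal T^nh_0$ therefore increases. It is bounded, because it stays within $\sup|h_0|$ of $u_n$. Its limit $h$ is a bounded convex fixed point.

The supremum defining $\mathcal Th$ is an optimal stopping problem. Its payoffs are constant from time $\Theta$ on and are dominated by the integrable variable $\bar r+\sup|h|+V(\Theta+T_0)$. For such payoffs it is optimal to stop when the payoff first equals its Snell envelope [9, Chapter 3]. The envelope is a limit of finite backward inductions, so this rule depends measurably on $x$.

Every strategy satisfies

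$$
\mathbb E_\pi\big[R_k-VT_k+h(\Pi_k)\mid\mathcal H_{k-1}\big]\le h(\Pi_{k-1}),
$$

with equality when the optimal rules are used. Summing up to $N(t)$ and applying (16) proves the assertions about $U_\sigma(t)$.

(ii) If $K=\{\pi\}$, then (15) gives $u_n(\pi)=0$. Otherwise, assume the second condition, and choose $k$ such that every row of $Q^k$ is at least $\pi/2$ entrywise. For $x\in K$ and $w=(y_1,\dots,y_k)$,

$$
xA_w\ge\alpha(w)\pi,\qquad\alpha(w):=\tfrac12\prod_{i\le k}\min_zg_z(y_i).
$$

The difference $xA_w-\alpha(w)\pi$ lies in $L$ for almost every $w$. Thus $\xi_k^x$ is a mixture of $\pi$, with weight $\alpha(w)/|xA_w|$, and another point of $K$. With $\eta=\int\alpha\,d\lambda^k=\delta^k/2$, convexity gives

$$
\mathbb E_xu_n(\xi^x_k)\le\eta\,u_n(\pi)+(1-\eta)a_n .
$$

Take $x$ to maximize $u_n$ on $K$. Then (7) yields $a_n-u_n(\pi)\le2Bk/\eta$.

For any $x\in K$ we can write $\pi=\pi_*x+(1-\pi_*)x'$ with $x'\in K$. Convexity then gives $a_n-u_n(x)\le(a_n-u_n(\pi))/\pi_*$. So $a_n-b_n$ is bounded, and $b_n\le0\le a_n$ by (15). ∎

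When $K=\{\pi\}$, the correction in (18) vanishes, and we recover the existence of an optimal decision rule in [7, Proposition 11].

### 3.3. A procedure for computing the maximum reward rate

Theorem 4(ii) leads to the following procedure for a tolerance $\varepsilon\in(0,1/2)$.

> **Step 0.** Find $L$ and the vertices of $K$. Set $n=1$.
>
> **Step 1.** For $x=\pi$ and for each vertex $x$, locate the zero $V_n(x)$ of $c\mapsto(\mathcal T_c^n0)(x)$ to within $\varepsilon/8$ by bisection on $[0,\bar r]$.
>
> **Step 2.** If the resulting lower bound for $V_n(\pi)$ and upper bound for $\overline V_n$ differ by at most $\varepsilon$, return them. Otherwise double $n$ and go to Step 1.

The returned interval contains $V$, and the procedure stops with $n=O(\varepsilon^{-1}\log(1/\varepsilon))$. It does not require the value of $C$.

For a fixed model with finitely many possible records, the number of arithmetic operations can be made polynomial in $1/\varepsilon$. The space $L$ is obtained from $\pi$ in at most $d$ rounds of multiplication by the matrices $A(\{y\})$. Each application of $\mathcal T_c$ is a finite maximum of finite sums. Round beliefs to a grid in $\mathcal S$ of mesh $n^{-2}$, which has $O(n^{2d-2})$ points. By the Lipschitz bound, this changes $u_n$ by at most $\sum_{k<n}kBn^{-2}\le B$. By (14), it suffices to widen the bounds in Step 2 by $O(1/n)$.

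## 4. Examples

We now show that the logarithmic terms are needed even when each experiment is of the kind studied in [7]. Let the context determine a hypothesis $M_k\in\mathbb Z/m\mathbb Z$, where $m\ge2$, and identify the choices with the hypotheses. A correct registered choice earns $1$, and any other outcome earns $0$. The samples are i.i.d. with density $f_{M_k}$. The deadlines are geometric with parameter $p\in(0,1)$ and independent of everything else. Suppose that, under $\mathbb P_\pi$,

$$
M_{k+1}=M_k+F_k,\qquad M_1\text{ is uniform and independent of }(F_k)_{k\ge1}. \tag{19}
$$

There are two natural instances.

(a) Let $Q$ be any irreducible matrix of period $m\ge2$, and let $M_k$ be the cyclic class of $Z_k$. Here $F_k\equiv1$, so there is no feedback.

(b) Let $m=2$, and let the $F_k$ be independent fair bits announcing whether the hypothesis will switch. The chain $Z_k=(M_k,F_k)$ is aperiodic, and every entry of $Q^2$ equals $1/4$.

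**Proposition 7.** *In the setting of (19), suppose that the densities are distinct and that their pairwise Kullback–Leibler divergences are at most $D<\infty$. Put $\beta=(1-p)^{T_0}$. Then $V=p\beta/(1-\beta)$, and there are $\kappa>0$ and $C<\infty$ such that, for all $n,t\ge1$,*

$$
V-V_n(\pi)\ge\kappa p\,\frac{\log n}n,\qquad\sup_\sigma U_\sigma(t)\le Vt-\frac\kappa2\log t+C .
$$

*Equation (18) has no bounded Borel solution for any $c\ge0$.*

*Proof.* Take $c=p\beta/(1-\beta)$. If the subject stops before the deadline, then by memorylessness her choice registers with probability $\beta$, and the expected remaining duration is $(1-\beta)/p$. Therefore

$$
\mathbb E_\pi[R_k-cT_k\mid\mathcal H_{k-1}]=-\mathbb E_\pi\big[c(\tau_k\wedge\Theta_k)+\beta1_{\{\tau_k<\Theta_k,\ \mu_k\ne M_k\}}\ \big|\ \mathcal H_{k-1}\big]\le0. \tag{20}
$$

Consider the strategy that uses $\tau=1$ in the first $\lfloor\sqrt n\rfloor$ experiments, estimates $M_1$, and afterwards answers at once using (19). Each sample has density $f_{M_1+s}$ for a known shift $s$. The densities are distinct, so the estimate can be made correct with probability tending to one. By (20), $u_n(\pi;c)=o(n)$. Hence $c=V$.

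Now fix any strategy and put $\Lambda=\mathbb E_\pi\sum_{k\le n}(\tau_k\wedge\Theta_k)$. Let $P^{(0)}$ and $P^{(1)}$ be the laws of the subject's information after $n$ experiments, given $M_1=0$ and $M_1=1$. In the chain rule for their divergence only the samples contribute, each at most $D$. The expected number of samples under $P^{(0)}$ is at most $m\Lambda$. Thus $\mathrm{KL}(P^{(0)}\|P^{(1)})\le mD\Lambda$.

The Bretagnolle–Huber inequality [17, Lemma 2.6] states that, for every event $E$,

$$
P^{(0)}(E^c)+P^{(1)}(E)\ge\tfrac12\exp\big(-\mathrm{KL}(P^{(0)}\|P^{(1)})\big).
$$

Taking $E=\{\mu_k=F_1+\dots+F_{k-1}\}$ gives

$$
\mathbb P_\pi\{\mu_k\ne M_k\}\ge\frac{e^{-mD\Lambda}}{2m},\qquad k\le n .
$$

Memorylessness also gives $\mathbb P_\pi\{\tau_k\ge\Theta_k\}=p\,\mathbb E_\pi(\tau_k\wedge\Theta_k)$. Summing (20), we obtain

$$
-\mathbb E_\pi G_n\ge(V-p\beta)\Lambda+\frac{\beta n}{2m}e^{-mD\Lambda}.
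$$

Here $V-p\beta>0$. If $\Lambda\ge\log n/(2mD)$, the first term is at least a positive multiple of $\log n$. Otherwise the second term is at least $\beta\sqrt n/(2m)$. So, for some $\kappa>0$,

$$
u_n(\pi;V)\le-\kappa\log n .
$$

Proposition 6(i) now excludes a bounded solution of (18). Since $\mathbb E_\pi\sum_{k\le n}T_k\le n/p$, the bound on $V_n(\pi)$ follows as well.

Finally, let $n=\lfloor\sqrt t\rfloor$ and $N=N(t)$. Markov's inequality gives $\mathbb P_\pi\{N<n\}\le n/(pt)$. By (20),

$$
\mathbb E_\pi G_N\le\mathbb E_\pi G_{N\wedge n}\le\mathbb E_\pi G_n+Bn\,\mathbb P_\pi\{N<n\}\le-\kappa\log n+B/p .
$$

The bound on $U_\sigma(t)$ follows from (16). ∎

**Corollary 8.** *Fix an irreducible matrix $Q$. Consider experiments with an independent geometric deadline, no feedback, and samples that are i.i.d. given the context. Equation (18) has a bounded Borel solution at $c=V$ for every assignment of densities and rewards to the contexts if and only if $Q$ is aperiodic.*

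*Proof.* The record with $\Theta=1$ has probability $p$ in every context, so $\delta\ge p$. If $Q$ is aperiodic, Proposition 6 applies. If $Q$ is periodic, apply Proposition 7 to instance (a). ∎

Instance (b) shows that aperiodicity is no longer sufficient once feedback is allowed.

*Remark 9.* The polytope $K$ cannot be replaced by the whole simplex. Take instance (b) with $f_0=f_1$, which is a variant of Kaijser's example [11]. The records never reveal anything about $M_1$. Thus $K=\{\pi\}$, it is optimal to guess at once, and $V=p\beta/(2(1-\beta))$. A subject who is told $Z_1$ can follow the cues and always give the correct answer at once, so $V_n(e_z)=2V$ for every $z$ and $n$. Upper bounds taken over $\mathcal S$ therefore never approach $V$, whereas the bounds of Theorem 4 are exact in this example.
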